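# WHICH HYBRID CONJUGATE GRADIENT METHODS CONVERGE UNDER EVERY SUFFICIENT-DECREASE LINE SEARCH?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Koontse and Kaelo combined a hybrid of the Fletcher-Reeves and Polak-Ribière-Polyak parameters with a direction that descends whatever the step length, and asserted that convergence does not depend on the line search. We determine which hybrids have this property. We use their direction with $\beta_k=h(\beta_k^{PRP}/\beta_k^{FR})\beta_k^{FR}$, where $h$ is continuous, $h(0)=0$ and $h(1)=1$. The method gives $\liminf\|g_k\|=0$ for every continuously differentiable function with a bounded level set, under every sufficient-decrease line search, if and only if $-1<h\le1$. The proof rests on a bound for the directions that holds for arbitrary nonnegative step lengths. For Lipschitz gradients, bounded level sets and piecewise linear $h$, we also study the worst-case number of iterations, over all dimensions and all steps satisfying Zoutendijk's decrease inequality. It is of exact order $\epsilon^{-4}$ when $-1<h\le1$. Otherwise it is infinite or at least exponential in $1/\epsilon$.

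**KEYWORDS:** hybrid conjugate gradient, line search, global convergence, worst-case complexity.

**AMS Subject Classification:** 90C30, 90C06, 65K05

## 1. INTRODUCTION

We consider the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1.1}$$
where $f$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method produces iterates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots,\tag{1.2}$$
and we write $g_k=g(x_k)$. The step length may come from an exact search, from backtracking on the Armijo condition
$$f(x_{k+1})\le f(x_k)+\mu\alpha_kg_k^Td_k,\tag{1.3}$$
or from the Wolfe conditions, which add
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\mu<\sigma<1.\tag{1.4}$$

These rules share one feature: they decrease $f$ by an amount controlled by the slope
$$\eta_k=-g_k^Td_k/\|d_k\|.$$
Adapting the sufficient-decrease principle of Ortega and Rheinboldt [17], we call the steps **admissible** if
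$$f(x_{k+1})\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})-\psi(\eta_k)\tag{1.5}$$
for some integer $M\ge0$ and some nondecreasing $\psi:(0,\infty)\to(0,\infty)$. When $g$ is Lipschitz with constant $L$, we follow [20] and call them **efficient** if, for a constant $\kappa>0$,
$$f(x_k)-f(x_{k+1})\ge\kappa\eta_k^2/L.\tag{1.6}$$
This is the inequality behind Zoutendijk's lemma.

Steepest descent converges with any admissible steps, because there $\eta_k=\|g_k\|$. For CG methods the slope can be much smaller than the gradient, and convergence theorems usually have to be matched to a line search. The classical direction is $d_k=-g_k+\beta_kd_{k-1}$, and the Fletcher-Reeves (FR) and Polak-Ribière-Polyak (PRP) parameters are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.7}$$
Gilbert and Nocedal [10] proved convergence for $|\beta_k|\le\beta_k^{FR}$ under a strong Wolfe search. They also proved it for $\max\{0,\beta_k^{PRP}\}$ under a Wolfe search that enforces sufficient descent. PRP itself can cycle [18], and for PRP-type methods the sign restriction cannot in general be dropped [6]. Many later methods guarantee descent for all step lengths [16], but their convergence proofs still use particular searches or added safeguards. Known complexity results use restarts [3] or strong convexity [8], and the recent method of [12] forces a bound on the direction by a safeguard.

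Koontse and Kaelo [13, Theorem 3.3] state that their hybrid converges with any line search. Some condition on the steps is needed. For $f(x)=x^2/2$ on $\mathbb R$ and $\alpha_k=(k+2)^{-2}$, their method gives $x_k\to x_0/2$. Their proof uses Zoutendijk's lemma, which they establish for Wolfe steps.

We show that, on bounded level sets, their assertion holds for all admissible steps, with no Lipschitz condition and no added restart or safeguard. We then find all hybrids that share this property, among those that use their direction and have the form (2.1) below. The exact condition is
$$-\beta_k^{FR}<\beta_k\le\beta_k^{FR}.$$
Thus one endpoint of the Gilbert-Nocedal interval must be removed. For Lipschitz gradients, efficient steps and piecewise linear rules, the same condition separates polynomial worst-case complexity from exponential or infinite complexity.

Section 2 describes the algorithm and Section 3 proves convergence. Section 4 gives the lower bounds and the characterization, and Section 5 concludes.

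## 2. THE ALGORITHM

Put
$$r_k=\frac{\beta_k^{PRP}}{\beta_k^{FR}}=1-\frac{g_k^Tg_{k-1}}{\|g_k\|^2}.$$
By a **hybrid** we mean a parameter
$$\beta_k=h(r_k)\,\beta_k^{FR},\qquad h:\mathbb R\to\mathbb R\text{ continuous},\quad h(0)=0,\quad h(1)=1.\tag{2.1}$$
The condition $h(1)=1$ makes the method coincide with linear CG on a strictly convex quadratic with exact searches. The condition $h(0)=0$ retains the tendency of PRP to restart after a short step. It excludes FR itself. Throughout, we fix $\rho>0$ such that
$$|h(r)|\le\tfrac12\quad\text{for }|r|\le\rho.\tag{2.2}$$

The usual FR-PRP hybrids have this form. The parameter associated with Touati-Ahmed and Storey [19] has $h(r)=\max\{0,\min\{r,1\}\}$, and that of Mo, Gu and Wei [15] has $h(r)=\max\{0,\min\{r,1,2-r\}\}$. Gilbert and Nocedal [10] take $h(r)=\max\{-1,\min\{r,1\}\}$. Drawing on [10] and on Dai and Yuan [7], Koontse and Kaelo take
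$$h(r)=\min\{1,\max\{r,-cr\}\},\qquad 0\le c\le\tfrac13.\tag{2.3}$$
In all four cases $\rho=1/2$ will do.

The direction of [13] is $d_0=-g_0$ and
$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1},\qquad k\ge1.\tag{2.4}$$
It was used earlier with $\beta_k^{FR}$ by Zhang, Zhou and Li [22] and with $\beta_k^{PRP}$ by Cheng [4]. It satisfies $g_k^Td_k=-\|g_k\|^2$, and after an exact search it is the classical direction.

**Algorithm 2.1.**

- **Step 1.** Choose $x_0$ and set $k=0$.
- **Step 2.** If $g_k=0$, stop. Otherwise form $d_k$ from (2.1) and (2.4).
- **Step 3.** Choose $\alpha_k\ge0$ and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 4.** Increase $k$ by one and return to Step 2.

A *run* is a sequence generated by this algorithm.

## 3. CONVERGENCE ANALYSIS

Each result below says which of the following assumptions it uses.

**Assumptions**

(i) $f\in C^1(\mathbb R^n)$, and $S=\{x:f(x)\le f(x_0)\}$ is bounded.

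(ii) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

We first recall why (1.5) covers the standard searches.

**Lemma 3.1.** *Under (i), the following produce admissible steps: exact searches (global or first local minimizer), Wolfe searches, Goldstein searches, and Armijo backtracking from trial steps bounded below by some $\underline\alpha>0$, including the nonmonotone version of [11]. If (ii) also holds, the monotone ones produce efficient steps.*

*Proof.* The iterates stay in $S$. By uniform continuity there is a positive nondecreasing function $\delta$ such that $\|g(x)-g(y)\|<t$ whenever $x\in S$ and $\|x-y\|\le\delta(t)$. For $0<\lambda<1$, the slope of $f$ along the search ray therefore stays below $-\lambda\eta_k$ up to distance $\delta((1-\lambda)\eta_k)$.

An exact search thus decreases $f$ by at least $\frac12\eta_k\delta(\eta_k/2)$. Condition (1.4) forces $\|x_{k+1}-x_k\|\ge\delta((1-\sigma)\eta_k)$, and so does the Goldstein condition $f(x_{k+1})\ge f(x_k)+\sigma\alpha_kg_k^Td_k$. Since $\|d_k\|\ge\|g_k\|\ge\eta_k$, backtracking with factor $\tau$ gives
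$$\|x_{k+1}-x_k\|\ge\min\{\underline\alpha\eta_k,\ \tau\delta((1-\mu)\eta_k)\}.$$
In these cases (1.3), or its nonmonotone form, yields (1.5). Under (ii), take $\delta(t)=t/(2L)$. □

Let $\Pi_k$ be the orthogonal projector onto $g_k^\perp$, and put $p_k=d_k/\|g_k\|^2$. Then (2.4) becomes
$$p_0=-\frac{g_0}{\|g_0\|^2},\qquad p_k=m_k-\frac{g_k}{\|g_k\|^2},\qquad m_k=h(r_k)\Pi_kp_{k-1},\tag{3.1}$$
and
$$g_k^Tp_k=-1,\qquad \eta_k=1/\|p_k\|.\tag{3.2}$$

The usual analysis uses only $\|m_k\|\le\|p_{k-1}\|$. The next lemma, an instance of the standard inequality for averaged operators, also records that changing the direction costs length.

**Lemma 3.2.** *Let $0\le\nu<1$ and $\gamma=(1-\nu)/(1+\nu)$. If $-\nu\le h(r_k)\le1$, then*
$$\|p_k\|^2+\gamma\|m_k-p_{k-1}\|^2\le\|p_{k-1}\|^2+\|g_k\|^{-2}.\tag{3.3}$$

*Proof.* Write $t=h(r_k)$ and $p=p_{k-1}$. Then
$$\|m_k\|^2+\gamma\|m_k-p\|^2=\big(t^2+\gamma(1-t)^2\big)\|\Pi_kp\|^2+\gamma\|p-\Pi_kp\|^2.$$
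Since $\gamma(1-t)\le1+t$ and $\gamma\le1$, the right side is at most $\|p\|^2$. Finally, $m_k\perp g_k$ gives $\|p_k\|^2=\|m_k\|^2+\|g_k\|^{-2}$. □

The following bound assumes nothing about the line search, not even that $f$ decreases. Its proof uses an idea of Gilbert and Nocedal [10]: a bounded set cannot contain many consecutive long, nearly parallel steps. They obtain nearly parallel steps from the line search. Here (3.3) supplies them. Different step-independent properties are known for BFGS on convex functions [2] and for the Dai-Yuan method [5].

**Theorem 3.3.** *Let $x_0,\dots,x_K$ be a run with arbitrary step lengths $\alpha_k\ge0$, contained in a set of diameter $D>0$. Suppose that $\|g_k\|\ge\epsilon$ for $0\le k\le K$. Suppose also that, for some $\nu\in[0,1)$, some $\delta>0$ and all $1\le k\le K$,*
$$-\nu\le h(r_k)\le1,\qquad \|x_k-x_{k-1}\|\le\delta\ \Longrightarrow\ \|g_k-g_{k-1}\|\le\rho\epsilon.$$
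*Then, with $\gamma$ as in Lemma 3.2,*
$$\frac1{\eta_k}=\frac{\|d_k\|}{\|g_k\|^2}\le\frac{4}{\epsilon\sqrt\gamma}\Big\lceil\frac{2D}{\delta}\Big\rceil,\qquad 0\le k\le K.\tag{3.4}$$

*Proof.* Put $q_k=\epsilon p_k$, $w=\lceil2D/\delta\rceil$ and $\Lambda=4w/\sqrt\gamma$. Suppose (3.4) fails, and let $l$ be the first index with $\|q_l\|>\Lambda$. By (3.3), $\|q_k\|^2$ grows by at most $1$ per step, and $\|q_0\|\le1$. Hence $l\ge w$ and
$$\|q_j\|^2>\Lambda^2-w,\qquad l-w\le j\le l.\tag{3.5}$$

Summing (3.3) and using $\|q_{l-w}\|<\|q_l\|$ gives
$$\gamma\sum_{j=l-w+1}^l\|\epsilon m_j-q_{j-1}\|^2\le w.$$
Also $\|q_j-\epsilon m_j\|\le1$. By the Cauchy-Schwarz inequality,
$$\sum_{j=l-w+1}^l\|q_j-q_{j-1}\|\le\frac w{\sqrt\gamma}+w\le\frac\Lambda2.$$
For $l-w\le j<l$ it follows that
$$q_j^Tq_l\ge\tfrac12\|q_l\|^2\ge\tfrac12\|q_j\|\|q_l\|.$$

Each step $x_{j+1}-x_j$ is a nonnegative multiple of $q_j$. Therefore
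$$D\ge\frac{q_l^T(x_l-x_{l-w})}{\|q_l\|}\ge\frac12\sum_{j=l-w+1}^l\|x_j-x_{j-1}\|.$$
So some $j$ in this sum has $\|x_j-x_{j-1}\|\le2D/w\le\delta$. For this $j$,
$$|r_j|\le\|g_j-g_{j-1}\|/\|g_j\|\le\rho.$$
Now (2.2) and (3.1) give $\|q_j\|^2\le\Lambda^2/4+1$. Together with (3.5), this yields $\frac34\Lambda^2<w+1$, which is impossible because $\Lambda\ge4w$. □

**Theorem 3.4.** *Let $f\in C^1(\mathbb R^n)$ and $-1<h(r)\le1$ for all $r$.*

*(a) For every bounded infinite run, with arbitrary step lengths $\alpha_k\ge0$,*
$$\liminf_{k\to\infty}\|g_k\|=0\iff\liminf_{k\to\infty}\eta_k=0.$$

*(b) Under (i), every run with admissible steps either stops at a stationary point or satisfies $\liminf\|g_k\|=0$.*

*Proof.* (a) One implication follows from $\eta_k\le\|g_k\|$. For the other, suppose $\liminf\|g_k\|>0$. No gradient vanishes, so $\epsilon=\inf\|g_k\|>0$. The gradients are bounded, and hence so are the $r_k$. By continuity of $h$, there is $\nu<1$ with $h(r_k)\ge-\nu$ for all $k$. Uniform continuity of $g$ on bounded sets provides $\delta$, and Theorem 3.3 gives $\inf\eta_k>0$.

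(b) The iterates lie in $S$. If $\liminf\eta_k>0$, the maximum in (1.5) falls by a fixed amount every $M+1$ iterations. This is impossible on a compact set, so (a) applies. □

**Corollary 3.5.** *Assume (i) and (ii), with $\operatorname{diam}S\le D$ and $f(x_0)-\inf f\le\Delta$. Let $-\nu\le h\le1$ with $0\le\nu<1$. If the first $N$ steps are efficient and $\|g_k\|\ge\epsilon$ for $0\le k<N$, then*
$$N\le\frac{16L\Delta}{\kappa\gamma\epsilon^2}\Big\lceil\frac{2LD}{\rho\epsilon}\Big\rceil^2.\tag{3.6}$$

*Proof.* Take $\delta=\rho\epsilon/L$ in (3.4) and sum (1.6). □

For the Koontse-Kaelo parameter, $\gamma=1$ and $\rho=1/2$. Because (2.4) is the classical direction after an exact search, (3.6) also applies to the unmodified Touati-Ahmed-Storey method with exact searches.

## 4. WORST-CASE RESULTS

We now compare the hybrids by their worst cases. Fix $L,\Delta,D,\kappa>0$. Let $N(\epsilon)$ be the supremum of all $N$ for which some function, in some dimension, has a run as in Corollary 3.5: assumptions (i) and (ii) hold, $\operatorname{diam}S\le D$, $f(x_0)-\inf f\le\Delta$, the first $N$ steps are efficient, and $\|g_k\|\ge\epsilon$ for $k<N$. No restriction on the range of $h$ is imposed in this definition.

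As in [18, 14, 9], we prescribe a run first and then fit a function to it. To verify (3.1), we use the following observation, obtained by comparing components along and orthogonal to $g_k$:
$$g_k^Tp_k=-1\ \text{ and }\ p_k-h(r_k)p_{k-1}\in\mathbb Rg_k\quad\Longrightarrow\quad\text{(3.1) holds at index }k.\tag{4.1}$$
Note that $r_k=1$, and so $h(r_k)=1$, whenever $g_k\perp g_{k-1}$.

We use two extension theorems. By Whitney's theorem [21], continuous values and gradients on a compact set extend to a $C^1$ function if $f(x)-f(y)-g(y)^T(x-y)=o(\|x-y\|)$ uniformly on that set. Next, suppose that finitely many data satisfy
$$\|g_i-g_j\|\le C\|x_i-x_j\|,\qquad |f_i-f_j-g_j^T(x_i-x_j)|\le C\|x_i-x_j\|^2.\tag{4.2}$$
Then [1, Theorem 3.4] applies with constant $L_0=5C$. It states that
$$f=\operatorname{conv}\big(\Phi+\tfrac{L_0}2\|\cdot\|^2\big)-\tfrac{L_0}2\|\cdot\|^2,\qquad \Phi(x)=\min_k\big\{f_k+g_k^T(x-x_k)+\tfrac{L_0}2\|x-x_k\|^2\big\},$$
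interpolates the data and has an $L_0$-Lipschitz gradient. Here conv denotes the convex envelope.

Two data points satisfy (4.2), with a larger constant, if they are joined by a chain whose links satisfy (4.2) and whose length is at most a constant times their distance. This follows by summing over the links.

**Lemma 4.1.** *Suppose that for every large $R$ there are data $(x_k,f_k,g_k)$, $0\le k\le N_R$, that obey (1.2), (3.1) and (4.2) with positive step lengths. Suppose also that, with $C$ independent of $R$,*
$$\|x_k\|\le CR,\quad |f_k|\le CR^2,\quad C^{-1}\le\|g_k\|\le C,\quad f_k-f_{k+1}\ge\eta_k^2/C.$$
*Then there is $c_1>0$ such that $N(\epsilon)\ge N_{c_1/\epsilon}$ for all small $\epsilon$.*

*Proof.* We have $\Phi(x)\ge\frac{L_0}8\|x\|^2-C'R^2$, with $C'$ independent of $R$. This minorant is convex, so it is also a minorant of $f$. Hence the gap $f(x_0)-\inf f$ is $O(R^2)$, and $\operatorname{diam}S=O(R)$.

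Let $L_1=\max\{L_0,\kappa C\}$ and $B=C\epsilon L_1/L$. The function $C\epsilon Bf(x/B)$ has an $L$-Lipschitz gradient. The points $Bx_k$ form an efficient run for it, with gradient norms at least $\epsilon$. Its gap is $O(\epsilon^2R^2)$ and its level set has diameter $O(\epsilon R)$. Take $R=c_1/\epsilon$ with $c_1$ small. □

**Lemma 4.2.** *Suppose $|h(\hat r)|>1$ for some $\hat r$, and let $0<\mu<\sigma<1$. There are $f\in C^\infty(\mathbb R^3)$ satisfying (i) and (ii), and an infinite run with Wolfe steps, such that $\inf\|g_k\|>0$.*

*Proof.* **A cycle of directions.** Since $h(1)=1$, the sign $\varsigma=\operatorname{sign}(1-\hat r)$ is $\pm1$. Start a planar path at $(s_0,t_0)=(0,\frac12)$. Its increments come in blocks of three, and block $i=0,1,\dots$ is
$$(2,0),\qquad(\varsigma,0),\qquad(0,(-1)^{i+1}).$$
For a large even integer $m_0$, put $m=3m_0$, $\varphi=2\pi/(m_0(2+\varsigma))$ and
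$$u_j=\omega_j(\cos\varphi s_j,\ \sin\varphi s_j,\ \varphi t_j).$$
Here $\omega_0=1$, $\omega_j=\omega_{j-1}\operatorname{sign}h(\hat r)$ for $j\equiv2\pmod3$, and $\omega_j=\omega_{j-1}$ otherwise. The $u_j$ have period $m$ and equal norms. The three vectors of each block are linearly independent.

Let $\bar g_j$ be a positive multiple of the component of $u_{j-1}$ orthogonal to $u_j$. Give it norm $|1-\hat r|$ if $j\equiv1\pmod 3$, and norm $1$ otherwise. Then $\bar g_j^Tu_{j-1}>0$, and the projection of $u_{j-1}$ onto $\bar g_j^\perp$ is a multiple of $u_j$.

As $m_0\to\infty$, the direction of $\bar g_j$, in the local tangent plane of the cylinder, tends to $-\omega_{j-1}$ times the direction of the $j$th increment. So, for this gradient sequence, $r_j\to\hat r$ if $j\equiv2\pmod 3$, and $r_j\to1$ otherwise, uniformly in $j$. Consequently
$$h(r_j)\Pi_ju_{j-1}=\lambda_ju_j,$$
where $\lambda_j$ tends to $|h(\hat r)|$ in the first case and to $1$ in the second. Fix $m_0\ge4$ so large that all $\lambda_j>0$, that $\frac12<h(r_m)<2$, and that $\lambda_1\cdots\lambda_m=\lambda^m$ with $\lambda>1$.

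**A closed polygon.** Give each block the weights $\ell_j=1,2,1$. Then $\sum_{j=1}^m\ell_ju_j=0$. The horizontal parts cancel by rotational symmetry. The vertical parts cancel between successive blocks if $h(\hat r)>0$, and within each block otherwise. Hence $\bar x_{j+1}=\bar x_j+\ell_ju_j$ defines a closed polygon.

We may perturb the positive weights, keeping the polygon closed, so that its $m$ vertices are distinct. Indeed, of the two arcs between a pair of vertices, the longer contains a full block. That block can compensate any change of a weight on the shorter arc, so a generic perturbation separates the pair. Define $f(x)=\bar g_j^T(x-\bar x_j)$ near $\bar x_j$.

**The run.** With the periodic gradients $\bar g_k$, the recursion in (3.1) has a solution $\pi_k$ of at most polynomial growth. To see this, split the affine map for one period between the generalized eigenspace of the eigenvalue $1$ and the complementary invariant subspace. Orbits grow polynomially on the first, and there is a fixed point on the second.

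Put $\Lambda_k=\lambda_1\cdots\lambda_k$. Then $p_k=\Lambda_ku_k+\pi_k$ is also a solution. For a fixed $\theta\in(1/\lambda,1)$,
$$\hat p_k:=p_k/\Lambda_k=u_k+O(\theta^k).$$

Take $\zeta\in(\theta,1)$. Given $\xi_0$, define $\xi_{j+1}=\xi_j+e_ju_j$, choosing $e_j$ so that $\bar g_{j+1}^T\xi_{j+1}=\zeta^{j+1}$. The map $\xi_0\mapsto\xi_m$ is affine, and its linear part does not depend on $\zeta$. Choose $\zeta$ so that $\zeta^m$ is not an eigenvalue of that part, and solve $\xi_m=\zeta^m\xi_0$. Then $\xi_j$ and $e_j$ are $O(\zeta^j)$.

Let $K$ be a large multiple of $m$. Starting from $x_K=\bar x_K+\xi_K$, take the steps $(\ell_k+e_k)\hat p_k$. In each period, correct the three coefficients of one block by $O(\theta^k)$, so that $x_k=\bar x_k+\xi_k$ exactly at multiples of $m$. All coefficients are positive, and
$$x_k=\bar x_k+\xi_k+O(\theta^k),\qquad f(x_k)=\zeta^k+O(\theta^k).$$
The decrease at step $k$ is asymptotic to $(1-\zeta)\zeta^k$, whereas $|g_k^T(x_{k+1}-x_k)|=O(\lambda^{-k})$. Thus (1.3) holds. Condition (1.4) holds because $g_{k+1}^Tp_k>0$.

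**The first step.** Let $p=p_{K-1}$, and let $2\ell$ be the least distance between vertices. Start at $x_K-\ell p/\|p\|$, with value $1$ and gradient $-tp/\|p\|^2$. The initial scaled direction is then $p/t$. The run continues with $p_K$ provided that
$$h\Big(1+\frac{t\,p^T\bar g_K}{\|p\|^2\|\bar g_K\|^2}\Big)=t\,h(r_m).$$
For large $K$, the intermediate value theorem gives a solution $t\in[\frac14,4]$, and this first step also satisfies the Wolfe conditions. Make $f$ affine near the starting point. Finally, join the affine pieces to $\|x\|^2$ by a smooth partition of unity, and renumber the iterates. □

The next construction treats the endpoint $-1$. The iterates move back and forth along a slowly rotating line, and no length is lost at the reversals.

**Lemma 4.3.** *Suppose $h(\hat r)=-1$ for some $\hat r$.*

*(a) There are $f\in C^1(\mathbb R^4)$ satisfying (i), and an infinite run, such that $f(x_k)-f(x_{k+1})\ge\eta_k^3/6$ and $\inf\|g_k\|>0$.*

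*(b) There is $c_1>0$ such that $N(\epsilon)\ge\exp(c_1/\epsilon)$ for all small $\epsilon$. The examples are in $\mathbb R^4$.*

*Proof.* Take $q=3$ for (a) and $q=2$ for (b). Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R\times\mathbb R$, and call the second factor the height. Only gradients will have a nonzero last coordinate, so we omit it until it is needed.

**Main points.** Fix a large $Z_0>0$, and define $Z_j\in\mathbb C$ by
$$Z_{j-1}=Z_j\big(1-\tfrac12\tau_j^2-\mathrm i\tau_j^q\big),\qquad\tau_j=1/|Z_j|.$$
Taking moduli and inverting near zero gives $\tau_{j+1}=\tau_j-\frac12\tau_j^3+O(\tau_j^5)$, an analytic function of $\tau_j$. In particular $\tau_j^{-2}\asymp\tau_0^{-2}+j$, and $\sum\tau_j^3=O(\tau_0)$. The displayed formula also defines $Z_{-1}$. Put
$$P_j=\big((-1)^jZ_j,\,-\tfrac12\big),\qquad G_j=\big((-1)^j(Z_{j-1}-Z_j),\,1\big).$$
Direct calculation gives
$$P_j=-P_{j-1}-G_j,\qquad G_j^TP_j=-1.\tag{4.3}$$
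Let $X_0=0$ and $X_{j+1}=X_j+\tau_j^qP_j$. Assign to $X_j$ the gradient $G_j$ and a value equal to its height $z_j$. We have
$$z_{j+1}=z_j-\tfrac12\tau_j^q,\qquad X_{j+2}-X_j=(0,-\tau_j^q)+O(\tau_j^{q+1}).\tag{4.4}$$
Hence all $X_j$ lie within $O(\tau_0)$ of the vertical axis.

**Auxiliary points.** Between $X_j$ and $X_{j+1}$, the run visits
$$A_j=X_j+\ell_j\tau_jP_j,\qquad B_j=X_j+(\ell_j+1)\tau_jP_j,$$
where $\ell_j=1$ for even $j$ and $\ell_j=3$ for odd $j$. Their values are $z_j-\tau_j^q/6$ and $z_j-\tau_j^q/3$. Separated by parity, they form four strands $Y_j=X_j+\ell\tau_jP_j$, $\ell=1,2,3,4$, at distances $\ell+O(\tau_0)$ from the axis.

Use the orthonormal frame consisting of $(-1)^j\tau_jZ_j$, its product with $\mathrm i$, and the vertical direction. In this frame, $\tau_jP_j$, $G_j$ and $G_{j+1}$ are analytic functions of $\tau_j$. Their values at zero are $(1,0,0)$, $(0,0,1)$ and $(0,0,1)$. From $j$ to $j+2$ the frame turns by $2\tau_j^q+O(\tau_j^{q+2})$. So on each strand
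$$Y_{j+2}-Y_j=\tau_j^q\,\Xi(\tau_j),\qquad f(Y_{j+2})-f(Y_j)=\tau_j^q\,\phi(\tau_j).$$
Here $\Xi$ and $\phi$ are analytic, $\phi(0)=-1$, and $\Xi(0)=(0,2\ell,\xi)$ for some $\xi$, with $\xi=-1$ if $q=2$.

Define $a_j',b_j'\in\mathbb R^3$ by the following systems, each using the functions of its own strand:
$$\begin{aligned}
a_j'^T(\tau_jP_j)&=-\tau_j,& a_j'^TG_j&=0,& a_j'^T\Xi(\tau_j)&=\phi(\tau_j),\\
b_j'^T(\tau_jP_j)&=\tau_j,& b_j'^TG_{j+1}&=0,& b_j'^T\Xi(\tau_j)&=\phi(\tau_j).
\end{aligned}$$
At $\tau_j=0$ both systems are nonsingular, with solution $(0,-1/(2\ell),0)$. So for small $\tau_0$ the solutions are analytic in $\tau_j$, bounded, and bounded away from zero. Assign to $B_j$ and $A_j$ the gradients
$$b_j=(b_j',1),\qquad a_j=\big(a_j',\ (1-\hat r)\|b_j\|^2-a_j'^Tb_j'\big).$$

The ratio $r$ is now $1$ at $A_j$, $\hat r$ at $B_j$, and $1$ at $X_{j+1}$. By (4.1) and (4.3), the scaled directions leaving $X_j,A_j,B_j,X_{j+1}$ are $P_j,P_j,-P_j,P_{j+1}$. All step lengths are positive. Each of the three steps decreases the value by $\tau_j^q/6\ge\eta^q/6$, where $\eta=1/\|P_j\|$ is its slope.

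To start the run, let $p=P_0+G_0/\|G_0\|^2$, which is orthogonal to $G_0$. Assign to the point $-5p/\|p\|$ the value $1$ and the gradient $-p/\|p\|^2$. A step to $X_0$ then produces $P_0$. All gradient norms lie between two positive constants.

**Proof of (a).** For $q=3$, the main points converge, as do their values and gradients. The same is true on each auxiliary strand, and the five limit points are distinct. Adjoin them to the data.

At the main points the value is the height and $G_j\to(0,1)$, so Whitney's condition holds there. On an auxiliary strand the increments are nearly parallel, because the total rotation is $O(\tau_0)$. The length of the chain between two of its points is therefore at most twice their distance. By the third equation in each system, the Taylor remainder from $Y_j$ to $Y_{j+2}$ is zero. Summing along the chain, and using convergence of the gradients, gives Whitney's condition. Extend the data, and modify the extension outside a large ball so that it tends to infinity.

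**Proof of (b).** For $q=2$, we verify (4.2). On an auxiliary strand, each link has length and height drop of order $\tau_j^2$, zero remainder, and gradient change $O(\tau_j^2)$. Chains along the strand therefore give (4.2).

For the main points, the horizontal part of $G_j$ is $O(\tau_j)$. The link from $X_j$ to $X_{j+2}$ has length and height drop of order $\tau_j^2$, remainder $O(\tau_j^4)$, and gradient change $O(\tau_j^3)$. This handles points of equal parity. The link from $X_j$ to $X_{j+1}$ has length of order $\tau_j$, remainder $O(\tau_j^2)$, and gradient change $O(\tau_j)$. For $l>j$ of opposite parity, use the chain $X_j,X_{j+1},X_{j+3},\dots,X_l$. Its part after the first link has length $O(z_j-z_l)$. By the triangle inequality, the whole chain has length $O(\|X_j-X_l\|)$.

The main points, the four strands and the starting point form six groups at mutual distance at least $1/2$. Gradients are bounded, and every value differs from the height by a bounded amount. So (4.2) also holds between groups.

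Finally, keep the indices $j\le e^R$. Their heights are $O(R)$ by (4.4), and Lemma 4.1 applies. □

**Lemma 4.4.** *For every hybrid there is $c_1>0$ such that $N(\epsilon)\ge c_1\epsilon^{-4}$ for all small $\epsilon$.*

*Proof.* Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. With orthonormal vectors $e_i$, define
$$\Upsilon(s)=\Big(e^{\mathrm is},\ \sum_i\chi(s-i)e_i\Big).$$
Only finitely many coordinates will be used. The curve and each of its derivatives are bounded. The first component keeps its speed and curvature bounded away from zero. Using that component for $|s-s'|\le2$, and disjoint supports otherwise, we get
$$\|\Upsilon(s)-\Upsilon(s')\|\ge\tfrac12\min\{|s-s'|,1\}.\tag{4.5}$$

Fix a large $T_0$, and let $R\ge T_0$. For $0\le j\le R^4+1$, put
$$T_j=\min\Big\{\sqrt{T_0^2+j},\,R\Big\},\qquad s_0=0,\qquad s_{j+1}=s_j+1/T_j.$$
Let $u_j$ be the unit vector along $\Upsilon(s_{j+1})-\Upsilon(s_j)$. Taylor's formula gives $\|u_j-u_{j-1}\|\asymp1/T_j$. Hence $W_j=T_ju_j-T_{j-1}u_{j-1}$ satisfies
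$$\|W_j\|\asymp1,\qquad T_ju_j^TW_j=\tfrac12\big(T_j^2-T_{j-1}^2+\|W_j\|^2\big)\asymp1.$$

Add one coordinate, and put $X_j=(R\Upsilon(s_j),0)$. The run goes from $X_j$ to $X_{j+1}$ in two steps, with scaled directions $(T_ju_j,(-1)^j)$ and $(T_ju_j,-(-1)^j)$. Both have the coefficient $t_j=\|X_{j+1}-X_j\|/(2T_j)$. Call the intermediate point $Y_j$, and assign the gradients
$$g(X_j)=-\frac{(W_j,0)}{T_ju_j^TW_j}\quad(j\ge1),\qquad g(Y_j)=(0,(-1)^j).$$
To start the run, replace $X_0$ by $Y_0-t_0(T_0u_0,0)$, with gradient $-(u_0,0)/T_0$. Consecutive gradients are orthogonal, so (4.1) verifies (3.1) for every $h$. The gradient norms lie between two positive constants.

Start with value zero, and let each of the two steps decrease it by $1/(2T_j^2)$. This is at least half the squared slope. The total decrease is $O(\log R+R^2)=O(R^2)$.

It remains to check (4.2). Give $X_j$ the parameter $s_j$, and $Y_j$ the parameter $(s_j+s_{j+1})/2$. Each of these points is within $O(R/T_j^2)$ of the corresponding point of $(R\Upsilon,0)$. Its parameter differs from every other parameter by at least $1/(2T_j)$. For large $T_0$, (4.5) therefore shows that points with parameters $s\ne s'$ are at distance at least
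$$\tfrac14R\min\{|s-s'|,1\}\ge\tfrac18.$$
Their values differ by at most $1$ if $|s-s'|\le1$, and by $O(R^2)$ otherwise. Since the gradients are bounded, (4.2) follows. Apply Lemma 4.1 with $N_R\ge R^4$. □

This run reaches $\|p_k\|\ge R$. After scaling, it shows that the order $\epsilon^{-2}$ given by (3.4) for Lipschitz gradients is also attained.

**Theorem 4.5.** *For a hybrid (2.1), the following are equivalent.*

*(a) $-1<h(r)\le1$ for all $r\in\mathbb R$.*

*(b) In every dimension and for every function satisfying (i), every infinite run of Algorithm 2.1 with admissible steps has $\liminf\|g_k\|=0$.*

*If (a) fails, there is a counterexample to (b) in dimension at most four, with strictly decreasing function values.*

*Proof.* Theorem 3.4 shows that (a) implies (b). If (a) fails, then either $|h|$ exceeds $1$ somewhere or $h$ takes the value $-1$. In the first case use Lemmas 4.2 and 3.1. In the second use Lemma 4.3(a). □

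**Theorem 4.6.** *Fix a hybrid (2.1) and $L,\Delta,D,\kappa>0$. There are positive constants $c_1,c_2$ such that the following hold for all small $\epsilon$.*

*(a) If $\inf h>-1$ and $h\le1$, then $c_1\epsilon^{-4}\le N(\epsilon)\le c_2\epsilon^{-4}$.*

*(b) If $|h|\le1$ and $h$ takes the value $-1$, then $\exp(c_1/\epsilon)\le N(\epsilon)\le\exp(c_2/\epsilon^2)$.*

*(c) If $|h|$ exceeds $1$ somewhere, then $N(\epsilon)=\infty$.*

*These cases exhaust all piecewise linear $h$ with finitely many pieces.*

*Proof.* Part (a) combines Corollary 3.5 and Lemma 4.4.

The lower bound in (b) is Lemma 4.3(b). For the upper bound, $|h|\le1$ and (3.1) give the classical estimate $\|p_k\|^2\le(k+1)/\epsilon^2$. Summing (1.6) yields $\kappa\epsilon^2\log N\le L\Delta$.

For (c), the Wolfe steps of Lemma 4.2 decrease $f$ by at least a constant times $\eta_k^2$, by Lemma 3.1. Rescale that example as in Lemma 4.1.

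Finally, a bounded piecewise linear function with finitely many pieces attains its infimum. □

Table 1 applies these theorems to the parameters of Section 2 and to PRP.

| Parameter | Range of $h$ | Converges under (i) for all admissible steps | $N(\epsilon)$ |
|---|---|---|---|
| Koontse-Kaelo | $[0,1]$ | yes | $\Theta(\epsilon^{-4})$ |
| Touati-Ahmed-Storey | $[0,1]$ | yes | $\Theta(\epsilon^{-4})$ |
| Mo-Gu-Wei | $[0,1]$ | yes | $\Theta(\epsilon^{-4})$ |
| Gilbert-Nocedal | $[-1,1]$ | no | at least $\exp(c_1/\epsilon)$ |
| $\max\{0,\beta_k^{PRP}\}$ | $[0,\infty)$ | no | $\infty$ |
| $\beta_k^{PRP}$ | $\mathbb R$ | no | $\infty$ |

TABLE 1. Worst-case behaviour with the direction (2.4).

The lower bounds are worst cases over the permitted step lengths. Lemma 4.2 uses Wolfe steps, but Lemmas 4.3 and 4.4 make no claim about Wolfe or exact searches. In particular, they do not conflict with the theorems of [10].

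## 5. CONCLUSION

For continuously differentiable functions with a bounded level set, the Koontse-Kaelo method has a stationary accumulation point, or stops at a stationary point, under every sufficient-decrease line search. Among hybrids of the form (2.1) with the direction (2.4), this holds exactly when $-1<h\le1$. The reason is that long directions must stay nearly parallel, while a bounded region then forces a short step, which shortens the direction.

For Lipschitz gradients, efficient steps and piecewise linear $h$, these hybrids have worst-case complexity of exact order $\epsilon^{-4}$. Every other piecewise linear hybrid is at least exponentially slow in the worst case.

Three questions remain. The bounds in Theorem 4.6(b) do not match. The example in Lemma 4.4 has growing dimension, so the order in a fixed dimension may be smaller. Finally, we do not know whether the exponential lower bound for the Gilbert-Nocedal parameter persists under exact line searches.

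## REFERENCES

1. D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, Journal of Functional Analysis 274 (2018), 3003–3032; arXiv:1706.02235.
2. R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM Journal on Numerical Analysis 26 (1989), 727–739.
3. R. Chan-Renous-Legoubin and C. W. Royer, *A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression*, EURO Journal on Computational Optimization 10 (2022), 100044.
4. W. Cheng, *A two-term PRP-based descent method*, Numerical Functional Analysis and Optimization 28 (2007), 1217–1230.
5. Y. H. Dai, *New properties of a nonlinear conjugate gradient method*, Numerische Mathematik 89 (2001), 83–98.
6. Y. H. Dai, J. Han, G. Liu, D. Sun, H. Yin and Y. Yuan, *Convergence properties of nonlinear conjugate gradient methods*, SIAM Journal on Optimization 10 (1999), 345–358.
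7. Y. H. Dai and Y. Yuan, *An efficient hybrid conjugate gradient method for unconstrained optimization*, Annals of Operations Research 103 (2001), 33–47.
8. S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.
9. R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686.
10. J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM Journal on Optimization 2 (1992), 21–42.
11. L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM Journal on Numerical Analysis 23 (1986), 707–716.
12. M. Kimiaei and S. Babaie-Kafaki, *Safeguarded learning-assisted nonlinear conjugate gradient methods*, arXiv:2611.25707.
13. M. Koontse and P. Kaelo, *Another hybrid conjugate gradient method for unconstrained optimization problems*, Journal of Nonlinear Analysis and Optimization 5(2) (2014), 127–137.
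14. W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Mathematical Programming 147 (2014), 253–276.
15. J. Mo, N. Gu and Z. Wei, *Hybrid conjugate gradient methods for unconstrained optimization*, Optimization Methods and Software 22 (2007), 297–307.
16. Y. Narushima and H. Yabe, *A survey of sufficient descent conjugate gradient methods for unconstrained optimization*, SUT Journal of Mathematics 50 (2014), 167–203.
17. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York (1970).
18. M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics 1066 (1984), 122–141.
19. D. Touati-Ahmed and C. Storey, *Efficient hybrid conjugate gradient techniques*, Journal of Optimization Theory and Applications 64 (1990), 379–397.
20. W. Warth and J. Werner, *Effiziente Schrittweitenfunktionen bei unrestringierten Optimierungsaufgaben*, Computing 19 (1977), 59–72.
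21. H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Transactions of the American Mathematical Society 36 (1934), 63–89.
22. L. Zhang, W. Zhou and D. Li, *Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search*, Numerische Mathematik 104 (2006), 561–572.
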